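\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}

\begin{document}

\title{Sparse prolongations and nearly optimal two-level convergence of AMG}
\author{Claude}
\date{Autonomous unpublished manuscript}
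\maketitle

\begin{abstract}
For a given smoother, the best two-level method with $k$ coarse unknowns uses $k$ eigenvectors, and its prolongation is dense. We show that, with $n/q$ additional coarse unknowns, its energy reduction per step is attained up to a factor $1-\eps$ by a prolongation whose number of nonzeros per row is bounded independently of the problem size $n$. We prove this in two settings. The first consists of sparse semidefinite problems, with a sparse smoother equivalent to a diagonal one, for which some sparse prolongation with at most $k$ columns converges uniformly. Here the result removes from the rate all the constants in the two-level theorem of Xu, Zhang and Zikatanov. The second consists of all symmetric semidefinite $M$-matrices with damped Jacobi smoothing. For $M$-matrices we also show that $O(k)$ columns and $s$ nonzeros per row give the optimal weak approximation constant for dimension $k$ up to a factor $O(1+\log(2n/k)/\log(2s))$. This order is sharp for each fixed $s$, and for all $s$ among stable bases. The results are applied to jump coefficient problems on shape regular meshes. They are existence results, and no bound on the setup cost is claimed.
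\end{abstract}

\section{Introduction}

An algebraic multigrid (AMG) method combines a simple relaxation with a correction from a coarse space that is built from the matrix \cite{RS,XZ}. The coarse space should be small, it should approximate the errors that relaxation leaves behind, and it should be the range of a sparse prolongation matrix. Without the last requirement, the best choice is known. Let $\nu_1\le\dots\le\nu_n$ be the eigenvalues of the matrix preconditioned by the symmetrized smoother. The error operator $E$ of a two-level method with $k$ coarse unknowns satisfies
\begin{equation}\label{eq:best}
\|E\|_A^2\ge 1-\nu_{k+1},
\end{equation}
with equality for the span of the first $k$ eigenvectors \cite{FVZ,XZ,BCKFH}. This optimal prolongation is dense in general. Brannick et al.\ \cite{BCKFH} approximate it by a sparse one with a bootstrap procedure, which they test numerically.

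Provably convergent sparse methods are usually assembled from local pieces. Xu, Zhang and Zikatanov \cite[\S6]{XZZ} gave a common framework for such constructions and proved that
\begin{equation}\label{eq:xzz}
\|E\|_A^2\le 1-\frac{\mu_c}{C_{p,1}C_{p,2}c^D}.
\end{equation}
Here $\mu_c^{-1}$ is the largest local Poincar\'e constant, $C_{p,1}$ and $C_{p,2}$ measure the stability of the splitting into local spaces, and $c^D$ compares the smoother with a simpler operator $D$. Bounds in terms of local eigenvalues are also known for spectral coarse spaces \cite{AMGe,GenEO}, recently with overlapping smoothers \cite{KSA}, and for aggregation with quality control \cite{NN}. These bounds certify a rate, but they do not compare it with \eqref{eq:best}. The same is true of the graph based constructions in \cite{KM,LPS}. A comparison is possible through substructuring \cite{CB} when the graph of the matrix has small separators; see Remark~\ref{rem:sep}.

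In this paper we consider
\begin{equation}\label{eq:Auf}
Au=f,
\end{equation}
where $A\in\RR^{n\times n}$ is symmetric semi-positive definite (SSPD), and we ask how much of the optimal rate a sparse prolongation can retain. We allow $m>k$ coarse unknowns and put $q=n/(m-k)$. For example, $q=1000$ if $k=n/10$ and we accept one percent more coarse unknowns.

Our first result, Theorem~\ref{thm:general}, starts from any coarse space of dimension at most $k$ that satisfies a bound such as \eqref{eq:xzz}. We assume that its prolongation, the matrix and the smoother are sparse, and that the smoother is equivalent to a diagonal one. We then obtain a prolongation with at most $m$ columns for which
\begin{equation}\label{eq:new}
\|E\|_A^2\le 1-(1-\eps)\,\nu_{k+1}.
\end{equation}
The constants in \eqref{eq:xzz} now affect only the number of nonzeros per row. That number also depends on $q$, $\eps$ and the constants in the assumptions, but not on $n$.

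For $M$-matrices we need no initial coarse space, no local splitting and no bound on the vertex degrees. Theorem~\ref{thm:M} gives \eqref{eq:new} for damped Jacobi smoothing with at most $(2q/\eps)^{C/\sqrt\eps}$ nonzeros per row, where $C$ is an absolute constant. If the number $s$ of nonzeros per row is prescribed, Theorem~\ref{thm:trade} shows that $O(k)$ columns suffice to come within a factor
\[
O\Big(1+\frac{\log(2n/k)}{\log(2s)}\Big)
\]
of the optimal weak approximation constant for dimension $k$. Thus aggregation, the case $s=1$, loses only the logarithm of the coarsening ratio. By Theorem~\ref{thm:lower}, this order is sharp for each fixed $s$, and it is sharp for all $s$ among stable bases. To our knowledge, no comparison with \eqref{eq:best} that is uniform in $n$ was known for either class of matrices.

All results concern the exact two-level method. The constructions use eigenvectors, the basis vectors need not have local supports, and the sparsity bounds for \eqref{eq:new} are large. We do not propose a practical setup algorithm.

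Several ingredients come from elsewhere. Polynomials are applied to tentative prolongations in \cite{VMB,HV}. The random coarse set in Lemma~\ref{lem:ideal} and its mean hitting times are due to Avena and Gaudilli\`ere \cite{AG}; see \cite{FL} for related work on the compression of Markov chains. Our sampling of rows is Maurey's empirical method, made uniform by the theorem of Marcus, Spielman and Srivastava. Random walks of logarithmic length are used in spectral partitioning in \cite{ABS}, and variants of the cube are standard extremal examples there \cite{LOT}.

\section{The two-level method and its optimal rate}\label{sec:two}

Let $V=\RR^n$, with Euclidean inner product $(\cdot,\cdot)$ and norm $|\cdot|$, and write $\|v\|_X^2=(Xv,v)$. A matrix is \emph{$s$-sparse} if each row has at most $s$ nonzero entries. The product of an $s$-sparse and an $s'$-sparse matrix is $ss'$-sparse. For an index set $\cC$, the coordinate projection onto $\cC$ is $I_\cC$. The letter $C$ and the symbol $\lesssim$ refer to absolute constants, and logarithms are natural.

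Let $R$ be a smoother for \eqref{eq:Auf} such that $\bar R=R+R^T-R^TAR$ is symmetric positive definite (SPD). Then $A\preceq\bar R^{-1}$. A prolongation $P$ defines the coarse space $V_c=\range(P)$ and the error operator
\[
E=(I-RA)\big(I-P(P^TAP)^\dagger P^TA\big).
\]
Zero columns of $P$ are always discarded. If $P$ is $s$-sparse, then $P^TAP$ has at most $s^2$ times as many nonzeros as $A$.

For an SPD matrix $X$, let $K(V_c,X)$ be the least $K$ such that
\[
\min_{v_c\in V_c}\|v-v_c\|_X^2\le K\|v\|_A^2\qquad\text{for all }v\in V,
\]
and let it be $\infty$ if there is no such $K$. It is finite exactly when $V_c$ contains the kernel of $A$. We write $K(V_c)=K(V_c,\bar R^{-1})$.

\begin{theorem}[\cite{FVZ,XZ}; see {\cite[Theorem 3.1]{XZZ}}]\label{thm:id}
If $V_c\ne V$ contains the kernel of $A$, then $\|E\|_A^2=1-1/K(V_c)$.
\end{theorem}

If $V_c=V$, then $\|E\|_A=0$. Throughout, $D$ is a diagonal matrix with positive entries $d_x$. We denote by $\lambda_1\le\dots\le\lambda_n$ the eigenvalues of $D^{-1}A$, and by $\nu_1\le\dots\le\nu_n\le1$ those of $\bar RA$. By the Courant--Fischer theorem,
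\begin{equation}\label{eq:CF}
K(V_c,D)\ge\frac1{\lambda_{k+1}},\qquad K(V_c)\ge\frac1{\nu_{k+1}}\qquad\text{if }\dim V_c\le k<n.
\end{equation}
In each case the first $k$ eigenvectors give equality.

\section{Selection of coordinates and polynomial filters}\label{sec:tools}

We use three known results on matrices.

\begin{theorem}[{\cite[Theorem 2]{SS}}]\label{thm:RI}
Let $Y\in\RR^{n\times n}$ be nonzero and $0<\theta<1$. There is a set $\cF$ of at least $\lfloor\theta^2\|Y\|_F^2/\|Y\|_2^2\rfloor$ indices such that $|Yv|^2\ge(1-\theta)^2n^{-1}\|Y\|_F^2|v|^2$ for all $v$ supported in $\cF$.
\end{theorem}

\begin{theorem}[\cite{CHS}, extending \cite{BSS}]\label{thm:BSS}
Let $X_1,\dots,X_n$ be SSPD matrices of order $j$. There are weights $\xi_a\ge0$, at most $Cj$ of them nonzero, such that $\sum_aX_a\preceq\sum_a\xi_aX_a\preceq2\sum_aX_a$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 6.1 and (1.8)]{Br}}]\label{thm:MSS}
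Let $X_1,\dots,X_n$ be independent random SSPD matrices, each taking finitely many values. If $\sum_a\EE X_a\preceq I$ and $\EE\tr X_a\le\beta$ for all $a$, then $\sum_aX_a\preceq(1+\sqrt\beta)^2I$ with positive probability.
\end{theorem}

The rank one case of Theorem~\ref{thm:MSS} is due to Marcus, Spielman and Srivastava \cite{MSS}. The rank condition was removed by Cohen and by Br\"and\'en. The usual hypothesis is $\sum_a\EE X_a=I$, and one reduces to it by adding deterministic matrices of small trace.

\begin{lemma}\label{lem:select}
Let $\Pi$ be a $D$-orthogonal projection of rank $j<n$, let $1\le r\le n$ be an integer, and put $\tau=r/(2n)$. There is a set $\cC$ with $|\cC|\le j+r$ and the following properties.
\begin{enumerate}
\item If $v$ vanishes on $\cC$, then $\|(I-\Pi)v\|_D\ge\tau\|v\|_D$.
\item For each $y\in V$ there is a $z$ supported in $\cC$ with $\Pi z=\Pi y$ and $\|z\|_D\le\tau^{-1}\|y\|_D$.
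\end{enumerate}
\end{lemma}

\begin{proof}
After scaling, $D=I$. If $r\ge n-j$, take all indices. Otherwise apply Theorem~\ref{thm:RI} with $Y=I-\Pi$ and $\theta^2=1-r/(n-j)$, and let $\cC$ be the complement of $\cF$. Then $|\cF|\ge n-j-r$ and $1-\theta\ge r/(2(n-j))$, which gives the first property. Hence $\|I_\cF\Pi\|_2^2=\|\Pi I_\cF\|_2^2\le1-\tau^2$, so $\Pi I_\cC\Pi\succeq\tau^2\Pi$. The vector $z=I_\cC(\Pi I_\cC\Pi)^\dagger y$ satisfies $\Pi z=\Pi y$ and $|z|^2=((\Pi I_\cC\Pi)^\dagger y,y)\le\tau^{-2}|y|^2$.
\end{proof}

The following notation will be used with $X=\bar R^{-1}$ and with $X=D$. We put $L=X^{-1}A$ and $\|\cdot\|=\|\cdot\|_X$, so that $L$ is self-adjoint. We fix an orthonormal eigenbasis of $L$, ordered by increasing eigenvalue. The span of its first $k$ members is $U$, and $\Pi$ is the orthogonal projection onto $U$.

If $v=v'+v''$ is a splitting along eigenspaces of $L$, then $\|v\|_A^2=\|v'\|_A^2+\|v''\|_A^2$. The Cauchy--Schwarz inequality therefore gives, for any norm $\|\cdot\|_*$,
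\begin{equation}\label{eq:split}
\|v'-v_c\|_*^2\le a\|v'\|_A^2,\quad \|v''\|_*^2\le b\|v''\|_A^2
\quad\Longrightarrow\quad \|v-v_c\|_*^2\le(a+b)\|v\|_A^2 .
\end{equation}

\begin{lemma}\label{lem:filter}
Let $\lambda>0$ be the $(k+1)$st eigenvalue of $L$ and $0<\eps<1$. Suppose that $|g|\le1$ at the eigenvalues that are at least $\lambda$, and that $g\ge\Lambda>0$ on $[0,(1-\eps)\lambda]$. Let $v'$ be a combination of eigenvectors with eigenvalues at most $(1-\eps)\lambda$. Then there is a $u\in U$ with $\|u\|_A\le\Lambda^{-1}\|v'\|_A$ such that
\[
\|g(L)w-v'\|\le\|w-u\|\qquad\text{whenever }\Pi w=u.
\]
\end{lemma}

\begin{proof}
Obtain $u$ by dividing each eigencomponent of $v'$ by the corresponding value of $g$. Then $g(L)w-v'=g(L)(w-u)$, and $w-u\in U^\perp$.
\end{proof}

Our filters are built from the Chebyshev polynomials $T_\ell$. They satisfy $|T_\ell|\le1$ on $[-1,1]$ and
\begin{equation}\label{eq:cheb}
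T_\ell(x)\ge\tfrac12(1+2\sqrt y)^\ell\ge\tfrac12e^{\ell\sqrt y}\qquad\text{for }x\ge1+2y,\quad0\le y\le1 .
\end{equation}

\section{A general construction of nearly optimal coarse spaces}\label{sec:general}

In this section $A$ is an SSPD matrix with no sign condition.

\begin{assumption}\label{ass}\quad
\begin{enumerate}
\item The matrix $A$ and at least one of $\bar R$ and $\bar R^{-1}$ are $\Delta$-sparse.
\item For positive constants $c_D$ and $c^D$, we have $c_DD\preceq\bar R^{-1}\preceq c^DD$.
\item There is a $\Delta$-sparse matrix $P_0$ whose range $V_0$ satisfies $\dim V_0\le k$ and $K(V_0)\le K_0<\infty$.
\end{enumerate}
\end{assumption}

For sparse $A$, the matrix $\bar R$ is sparse for Jacobi and fixed degree polynomial smoothers, and $\bar R^{-1}$ is sparse for Gauss--Seidel. A coarse space from \cite[\S6]{XZZ} with a $\Delta$-sparse prolongation satisfies the third condition with
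\[
k=\dim V_0,\qquad K_0=C_{p,1}C_{p,2}c^D/\mu_c .
\]

To apply Lemma~\ref{lem:filter} we need a space that projects onto $U$ in a controlled way. The space $V_0$ may fail to do so, because much of it may be orthogonal to $U$. We will turn these directions toward $U$ by a sparse perturbation of the identity that fixes the kernel of $A$. The next lemma provides the perturbation.

\begin{lemma}\label{lem:perm}
Let $\phi(Z)=\det(X_0+X_1ZX_2)$ for $Z\in\RR^{n\times n}$, where $X_0$, $X_1$, $X_2$ are fixed matrices of compatible sizes. If $\|Z_*\|_2\le1$, then there is a signed permutation matrix $Z$ with $|\phi(Z)|\ge2^{-n}|\phi(Z_*)|$.
\end{lemma}

\begin{proof}
Expanding the determinant of a sum and using the Cauchy--Binet formula, we can write
\[
\phi(Z)=\sum_{|I|=|J|}c_{IJ}\det Z_{IJ},
\]
where the empty minor is $1$. Let $Z$ be a uniformly random signed permutation matrix. Its law does not change when a row or a column changes sign, so distinct minors are orthogonal. Also $\EE(\det Z_{IJ})^2=\binom n{|I|}^{-1}$. Thus $\EE\phi(Z)^2=\sum c_{IJ}^2\binom n{|I|}^{-1}$.

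The squares of the minors of order $l$ of $Z_*$ add up to the $l$th elementary symmetric function of the eigenvalues of $Z_*^TZ_*$. This is at most $\binom nl$. By the Cauchy--Schwarz inequality,
\[
\phi(Z_*)^2\le\EE\phi(Z)^2\sum_{l=0}^n\binom nl^2\le4^n\,\EE\phi(Z)^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:general}
Let Assumption~\ref{ass} hold, let $1\le k<m<n$ and $0<\eps<1$, and put $q=n/(m-k)$. There is an $s$-sparse prolongation with at most $m$ columns for which
\[
\|E\|_A^2\le1-(1-\eps)\nu_{k+1},
\]
where $s$ depends only on $\Delta$, $K_0$, $c^D/c_D$, $q$ and $\eps$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:id}, it suffices to prove $1/K(V_c)\ge(1-3\eps)\nu_{k+1}$ for $\eps<1/3$.

\emph{Step 1: reductions.} After a diagonal change of variables, $c^DD=I$. With $\sigma^2=c^D/c_D$ we then have $I\preceq\bar R\preceq\sigma^2I$. If only $\bar R^{-1}$ is sparse, put
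\[
B=\sum_{0\le j<\sigma^2\log(1/\eps)}(I-\bar R^{-1})^j .
\]
The sparsity of $B$ is bounded in terms of $\Delta$, $\sigma$ and $\eps$. Moreover $I\preceq B$ and $(1-\eps)\bar R\preceq B\preceq\bar R$. Hence $A\preceq B^{-1}$, $K(V_0,B^{-1})\le2K_0$ and $K(V_c)\le K(V_c,B^{-1})$, and the $(k+1)$st eigenvalue of $BA$ is at least $(1-\eps)\nu_{k+1}$. The argument below does not involve $R$ itself, so it applies to $B$ in place of $\bar R$. It is therefore enough to prove
\[
1/K(V_c)\ge(1-2\eps)\nu,\qquad \nu=\nu_{k+1},
\]
when $\bar R$ is $\Delta$-sparse.

We use the notation of \S\ref{sec:tools} with $X=\bar R^{-1}$. Thus $L=\bar RA$ is $\Delta^2$-sparse, and
\[
\sigma^{-1}|v|\le\|v\|\le|v|,\qquad\|Lv\|\le\|v\|_A\le\|v\| .
\]
By \eqref{eq:CF}, $1/K_0\le\nu\le1$. Deleting dependent columns of $P_0$ and appending coordinate vectors, we may assume that $P_0$ is $(\Delta+1)$-sparse and has exactly $k$ columns, which are independent.

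\emph{Step 2: perturbing $V_0$.} For $Z\in\RR^{n\times n}$ define
\[
X_Z=\Pi(I+\sigma ZL)|_{V_0}:V_0\to U .
\]
Adjoints, singular values and determinants are taken with respect to $\|\cdot\|$-orthonormal bases. Consider the polar decompositions $\Pi|_{V_0}=O_1N_1$ and $L|_{V_0}=O_2N_2$. Here $O_1:V_0\to U$ and $O_2:V_0\to V$ are isometries, and $0\preceq N_1,N_2\preceq I$ on $V_0$. Since $\|\Pi y\|^2+\|Ly\|^2\ge\nu^2\|y\|^2$ for all $y$, we have
\[
N_1+N_2\succeq N_1^2+N_2^2\succeq\nu^2I .
\]
The matrix $Z_*=\sigma^{-1}O_1O_2^*$ has Euclidean norm at most $1$, and $X_{Z_*}=O_1(N_1+N_2)$. So $|\det X_{Z_*}|\ge K_0^{-2n}$. Lemma~\ref{lem:perm} gives a signed permutation matrix $Z$ with $|\det X_Z|\ge(2K_0^2)^{-n}$.

Put $W=I+\sigma ZL$. Then $\|Z\|\le\sigma$ and $\|W\|\le2\sigma^2$. Let $j$ be the number of singular values of $X_Z$ below
\[
\delta=(4\sigma^2K_0^2)^{-2q}.
\]
Then $\delta^j(2\sigma^2)^n\ge(2K_0^2)^{-n}$, and so $j\le n/(2q)=(m-k)/2$.

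\emph{Step 3: the remaining directions.} Let $\Pi_1$ be the orthogonal projection onto the subspace of $U$ spanned by the corresponding $j$ left singular vectors. Apply Lemma~\ref{lem:select}, with $r=m-k-j\ge(m-k)/2$, to the Euclidean orthogonal projection that has the same kernel as $\Pi_1$. We obtain a set $\cC$ with $|\cC|\le m-k$. Define
\[
V_1=\range[\,WP_0,\ I_\cC\,].
\]

Let $y\in U$. There is a $z$ supported in $\cC$ with $\Pi_1z=\Pi_1y$ and $\|z\|\le4q\sigma\|y\|$. The vector $y-\Pi z$ lies in $U$ and is annihilated by $\Pi_1$. It therefore equals $X_Zy_0$ for some $y_0\in V_0$ with $\|y_0\|\le5q\sigma\delta^{-1}\|y\|$. Thus $w'=Wy_0+z$ satisfies
\begin{equation}\label{eq:onto}
w'\in V_1,\qquad\Pi w'=y,\qquad\|w'\|\le14q\sigma^3\delta^{-1}\|y\| .
\end{equation}

Now let $u\in U$, and choose $v_0\in V_0$ with $\|u-v_0\|\le\sqrt{K_0}\,\|u\|_A$. The vector
\[
e=u-Wv_0=W(u-v_0)-\sigma ZLu
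\]
satisfies $\|e\|\le3\sigma^2\sqrt{K_0}\,\|u\|_A$. Take $w'$ from \eqref{eq:onto} with $y=\Pi e$, and put $w=Wv_0+w'$. Since $w-u=w'-e$,
\begin{equation}\label{eq:lift}
w\in V_1,\qquad\Pi w=u,\qquad\|w-u\|\le M\|u\|_A,\qquad M=45q\sigma^5\sqrt{K_0}\,\delta^{-1}.
\end{equation}

\emph{Step 4: filtering.} Define
\[
\ell=\big\lceil\sqrt{K_0/\eps}\,\log(2M/\sqrt\eps)\big\rceil,\qquad g(x)=T_\ell(1+2\nu-2x),\qquad P=g(L)[\,WP_0,\ I_\cC\,].
\]
Then $|g|\le1$ on $[\nu,1]$, and $g\ge M/\sqrt\eps$ on $[0,(1-\eps)\nu]$ by \eqref{eq:cheb}. Given $v$, let $v'$ be its component for the eigenvalues at most $(1-\eps)\nu$. Lemma~\ref{lem:filter} and \eqref{eq:lift} give $v_c\in V_c$ with $\|v'-v_c\|^2\le\eps\|v'\|_A^2$. By \eqref{eq:split},
\[
K(V_c)\le\eps+\frac1{(1-\eps)\nu}\le\frac1{(1-2\eps)\nu}.
\]
The matrix $P$ has at most $m$ columns and is $(\Delta+2)(1+\Delta^2)^{\ell+1}$-sparse.
\end{proof}

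\begin{remark}
Some structural hypothesis on $A$ is necessary. Fix a pattern of $z$ nonzeros for $P\in\RR^{n\times m}$. The $k$-dimensional subspaces contained in the range of such a $P$ form a semialgebraic family of dimension at most $z+k(m-k)$. The Grassmannian has dimension $k(n-k)$. So if the kernel of $A$ is a generic subspace of dimension $k$, then $K(V_c)<\infty$ requires $z\ge k(n-m)$.
\end{remark}

\section{$M$-matrices and the sampling of prolongations}\label{sec:sample}

By an \emph{$M$-matrix} we mean an SSPD matrix with nonpositive off-diagonal entries. In \S\S\ref{sec:sample}--\ref{sec:trade}, $A$ is an $M$-matrix, possibly dense, and we use the notation of \S\ref{sec:tools} with $X=D$. We write $\ip uv=(Du,v)$. Products and squares of vectors are taken entrywise.

The Perron--Frobenius theorem, applied to each irreducible block, gives a positive vector $\zeta$ with $A\zeta\ge0$. The change of variables by $\diag(\zeta)$, applied to both $A$ and $D$, preserves the eigenvalues $\lambda_j$, the norms, and the signs and sparsity of prolongations. In the proofs and lemmas below we therefore assume
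\[
A\one\ge0 .
\]

A matrix is \emph{substochastic} if its entries are nonnegative and its row sums are at most $1$. For $t>0$, the matrices $(I+tL)^{-1}$ and $e^{-tL}$ are substochastic and self-adjoint. Any $G$ with these two properties satisfies $d_xG_{xy}=d_yG_{yx}$ and $\ip\one{Gf}\le\ip\one f$ for $f\ge0$. It also satisfies
\begin{equation}\label{eq:dir}
\ip{(I-G)u}u=\frac12\sum_{x,y}d_xG_{xy}(u_x-u_y)^2+\sum_xd_x\big(1-(G\one)_x\big)u_x^2 .
\end{equation}

For a substochastic $H\in\RR^{n\times p}$ define
\[
\Var_H(c)=\ip{\one}{H(c^2)-(Hc)^2},\qquad c\in\RR^p .
\]
The $x$th entry of $H(c^2)-(Hc)^2$ is the variance of a random variable that equals $c_a$ with probability $H_{xa}$, and $0$ with the remaining probability. Hence $\Var_H$ is a semidefinite quadratic form. For $G$ as above, the inequality $\ip\one{Gf}\le\ip\one f$ with $f=w^2$ and with $f=H(c^2)-(Hc)^2$ gives
\begin{equation}\label{eq:var}
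\Var_G(w)\le\ip{(I-G^2)w}w,\qquad\Var_{GH}(c)\le\Var_H(c)+\Var_G(Hc).
\end{equation}

The next lemma makes $H$ sparse outside a small set of rows. Each of these rows will receive a coarse unknown of its own.

\begin{lemma}\label{lem:sample}
Let $H\in\RR^{n\times p}$ be substochastic, let $Y\subset\RR^p$ be a subspace of dimension at most $j$, let $\beta\ge1$, and let $s\ge1$ be an integer. There are a set $\cB$ with $|\cB|\le2j/\beta$ and an $s$-sparse substochastic matrix $\tilde H$ such that, for all $c\in Y$,
\[
\|(I-I_\cB)(H-\tilde H)c\|^2\le\frac{4\beta}s\Var_H(c),\qquad
\ip\one{\tilde H(c^2)}\le4\beta\ip\one{H(c^2)} .
\]
The entries of $\tilde H$ are multiples of $1/s$. They vanish in the rows of $\cB$ and wherever $H$ vanishes.
\end{lemma}

\begin{proof}
Independently for each $x$, let row $x$ of $\hat H$ be the average of $s$ independent random rows. Each of them is the $a$th coordinate vector with probability $H_{xa}$, and zero with the remaining probability. On $Y\times Y$ consider the semidefinite quadratic forms
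\[
X_x(c,c')=s\,d_x\big((\hat H-H)c\big)_x^2+d_x\big(\hat H(c'^2)\big)_x .
\]
Their expectations add up to $\Var_H(c)+\ip\one{H(c'^2)}$. Every $X_x$ vanishes almost surely on the null space of this sum. We factor out that null space and use the sum as the inner product.

The $X_x$ then become independent SSPD matrices of order at most $2j$ with $\sum_x\EE X_x=I$. The set $\cB=\{x:\EE\tr X_x>\beta\}$ has at most $2j/\beta$ elements. By Theorem~\ref{thm:MSS}, some outcome satisfies $\sum_{x\notin\cB}X_x\preceq4\beta I$. Put $\tilde H=(I-I_\cB)\hat H$, and take $c'=0$ and $c=0$ in turn.
\end{proof}

\section{Nearly optimal coarse spaces for $M$-matrices}\label{sec:M}

We now choose a $C/F$-splitting, filter its ideal interpolation, and sample the result. Let $\cF$ be the complement of $\cC$, and suppose that $A_{\cF\cF}$ is SPD. The ideal interpolation $P_*$ maps $c\in\RR^{\cC}$ to the vector $w$ with $w_\cC=c$ and $(Aw)_\cF=0$. It is substochastic, because $A_{\cF\cF}^{-1}\ge0$, $A_{\cF\cC}\le0$ and $A\one\ge0$ entrywise. Sampling requires a bound on its variance, which we obtain by adding a few coarse points.

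\begin{lemma}\label{lem:ideal}
Let $\lambda_0>0$ and $Q\ge1$. Suppose that $\|v\|_A^2\ge\lambda_0\|v\|^2$ for all $v$ vanishing on $\cC_0$. There is a set $\cC\supset\cC_0$ with $|\cC|\le|\cC_0|+2n/Q$ whose ideal interpolation satisfies
\[
\Var_{P_*}(c)\le2Q^2\lambda_0^{-1}\|P_*c\|_A^2\qquad\text{for all }c .
\]
\end{lemma}

\begin{proof}
Let $\cF_0$ be the complement of $\cC_0$, let $L_0=L_{\cF_0\cF_0}$, and put $\alpha=\lambda_0/Q$. The eigenvalues of $L_0$ are at least $\lambda_0$. Its principal submatrices have positive determinants and entrywise nonnegative inverses. We use the identity
\[
\det(L_0+\alpha I)=\sum_{J\subset\cF_0}\alpha^{|\cF_0\setminus J|}\det L_{JJ},
\]
which holds for every square matrix. As in \cite{AG}, choose $J$ with probability proportional to its term. Differentiating the identity with respect to $\alpha$ and to the entries of $L_0$ gives
\[
\EE|\cF_0\setminus J|=\alpha\tr(L_0+\alpha I)^{-1}\le n/Q,\qquad\EE L_{JJ}^{-1}=(L_0+\alpha I)^{-1},
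\]
where $L_{JJ}^{-1}$ is extended by zeros.

Let $h_J=L_{JJ}^{-1}\one\ge0$. Since $L_0\one\ge0$, we have $\EE h_J\le\alpha^{-1}\one$. So the expected number of entries of $h_J$ above $Q/\alpha$ is at most $n/Q$. Consequently, for some $J$, the set
\[
\cF=\{x\in J:(h_J)_x\le Q/\alpha\}
\]
omits at most $2n/Q$ points of $\cF_0$. Let $\cC$ be the complement of $\cF$. The off-diagonal entries of $L$ are nonpositive, so $L_{\cF\cF}(h_J)_\cF\ge\one$. Hence
\begin{equation}\label{eq:hit}
L_{\cF\cF}^{-1}\one\le(h_J)_\cF\le Q^2\lambda_0^{-1}\one .
\end{equation}

Let $w=P_*c$ and $\Gamma=2w\,Lw-L(w^2)$. Direct calculation shows that
\[
d_x\Gamma_x=\sum_{y\ne x}|a_{xy}|(w_x-w_y)^2+(A\one)_xw_x^2 .
\]
Thus $\Gamma\ge0$ and $\ip\one\Gamma\le2\|w\|_A^2$. The vector $\phi=P_*(c^2)-w^2$ vanishes on $\cC$ and satisfies $L\phi=\Gamma$ on $\cF$. Therefore
\[
\Var_{P_*}(c)=\ip\one\phi=\sum_{x\in\cF}d_x(L_{\cF\cF}^{-1}\one)_x\Gamma_x ,
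\]
and \eqref{eq:hit} gives the result.
\end{proof}

\begin{theorem}\label{thm:M}
Let $A$ be an $M$-matrix and $D$ a positive diagonal matrix. Let $1\le k<m<n$, $\lambda_{k+1}>0$ and $0<\eps<1$, and put $q=n/(m-k)$. There is a prolongation with at most $m$ columns and at most $(2q/\eps)^{C/\sqrt\eps}$ nonzeros in each row such that
\[
K(V_c,D)\le\frac{1+\eps}{\lambda_{k+1}} .
\]
With the smoother $R=\omega D^{-1}$, $0<\omega\le1/\lambda_n$, the same prolongation gives
\[
\|E\|_A^2\le1-(1-\eps)\nu_{k+1}.
\]
\end{theorem}

\begin{proof}
It suffices to prove both estimates with $4\eps$ in place of $\eps$, for $\eps<1/4$. If $m-k<5$, then $k<5q$ and we take the first $k$ eigenvectors. Otherwise put
\[
r=\lfloor(m-k)/5\rfloor,\qquad Q=n/r\le10q,\qquad\lambda=\lambda_{k+1}.
\]

\emph{Step 1: the splitting.} Lemma~\ref{lem:select}, applied to $\Pi$, gives a set $\cC_0$ with $|\cC_0|\le k+r$ and $\tau=1/(2Q)$. If $v$ vanishes on $\cC_0$, then
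\[
\|v\|_A^2\ge\lambda\|(I-\Pi)v\|^2\ge\frac\lambda{4Q^2}\|v\|^2 .
\]
By Lemma~\ref{lem:ideal}, there is a set $\cC\supset\cC_0$ with $|\cC|\le k+3r$ and
\begin{equation}\label{eq:varP}
\Var_{P_*}(c)\le8Q^4\lambda^{-1}\|P_*c\|_A^2 .
\end{equation}

For $u\in U$, choose $z$ supported in $\cC_0$ with $\Pi z=Lu$ and $\|z\|\le2Q\|Lu\|\le2Q\sqrt\lambda\,\|u\|_A$. Put
\[
w=u+(L|_{U^\perp})^{-1}(I-\Pi)z .
\]
Then $Lw=z$ vanishes outside $\cC$. Hence
\begin{equation}\label{eq:liftM}
w=P_*w_\cC,\qquad\Pi w=u,\qquad\|w-u\|\le\frac{2Q}{\sqrt\lambda}\|u\|_A,\qquad\|w\|_A^2\le5Q^2\|u\|_A^2 .
\end{equation}

\emph{Step 2: filtering.} Define
\[
G=(I+L/\lambda)^{-1},\qquad\ell=\big\lceil2\eps^{-1/2}\log(8Q/\sqrt\eps)\big\rceil,\qquad g(x)=T_\ell\Big(\frac2{1+x/\lambda}\Big).
\]
Then $|g|\le1$ on $[\lambda,\infty)$. By \eqref{eq:cheb} with $y=\eps/4$, we have $g\ge4Q/\sqrt\eps$ on $[0,(1-\eps)\lambda]$. Given $v$, let $v'$ be its component for the eigenvalues at most $(1-\eps)\lambda$. Lemma~\ref{lem:filter} and \eqref{eq:liftM} give $c\in\RR^\cC$ with
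\begin{equation}\label{eq:filtered}
\|T_\ell(2G)P_*c-v'\|\le\tfrac12\sqrt{\eps/\lambda}\,\|v'\|_A,\qquad\|P_*c\|_A\le\|v'\|_A .
\end{equation}

\emph{Step 3: sampling.} By the three-term recurrence, the absolute values of the coefficients of $T_\ell(2x)$ add up to at most $5^\ell$. Collecting the terms of each sign, we write
\[
T_\ell(2G)=\gamma_+G_+-\gamma_-G_-,\qquad\gamma_\pm\ge0,\qquad\gamma_++\gamma_-\le5^\ell,
\]
where $G_\pm$ are convex combinations of $I,G,\dots,G^\ell$. These matrices are substochastic and self-adjoint, and $I-G_\pm^2\preceq I-G^{2\ell}\preceq2\ell L/\lambda$. Put $H_\pm=G_\pm P_*$. By \eqref{eq:var}, \eqref{eq:varP} and \eqref{eq:filtered},
\[
\Var_{H_\pm}(c)\le(8Q^4+2\ell)\lambda^{-1}\|v'\|_A^2 .
\]
Apply Lemma~\ref{lem:sample} to $H_+$ and to $H_-$, with $Y=\RR^\cC$, $j=n$, $\beta=2Q$ and sparsity
\[
s_0=\big\lceil32\cdot25^\ell Q(8Q^4+2\ell)/\eps\big\rceil .
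\]
Let $\cB$ be the union of the two exceptional sets, so that $|\cB|\le2r$, and put
\[
P=[\,\gamma_+\tilde H_+-\gamma_-\tilde H_-,\ I_\cB\,].
\]
This matrix does not depend on $v$. It has at most $k+5r\le m$ columns and is $(2s_0+1)$-sparse, where $\log(2s_0+1)\lesssim\eps^{-1/2}\log(2q/\eps)$.

Outside $\cB$, sampling changes $T_\ell(2G)P_*c$ by a vector of norm at most $\frac12\sqrt{\eps/\lambda}\,\|v'\|_A$. On $\cB$ we can match $v'$ exactly. So some $v_c\in V_c$ satisfies
\begin{equation}\label{eq:low}
\|v'-v_c\|^2\le\eps\lambda^{-1}\|v'\|_A^2 .
\end{equation}
By \eqref{eq:split}, $\lambda K(V_c,D)\le\eps+(1-\eps)^{-1}\le1+4\eps$.

\emph{Step 4: the rate.} For $R=\omega D^{-1}$ we have $\bar RA=\psi(L)$, where $\psi(x)=\omega x(2-\omega x)$, and $\bar R^{-1}\preceq\omega^{-1}D$. The function $\psi$ is increasing and concave on $[0,1/\omega]$. Hence $\nu_{k+1}=\psi(\lambda)\le2\omega\lambda$ and $\psi((1-\eps)\lambda)\ge(1-\eps)\nu_{k+1}$. Using \eqref{eq:low} and \eqref{eq:split} with the $\bar R^{-1}$-norm, we obtain
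\[
K(V_c)\le\frac\eps{\omega\lambda}+\frac1{\psi((1-\eps)\lambda)}\le\frac{1+4\eps}{\nu_{k+1}} .
\]
Theorem~\ref{thm:id} now gives the rate.
\end{proof}

\begin{remark}\label{rem:sep}
Suppose that the graph of an SSPD matrix has bounded degree and falls into pieces of bounded size when $m-k$ vertices are removed. Then the bound on $K(V_c,D)$ follows from the construction of Craig and Bampton \cite{CB}. One takes harmonic extensions from the removed vertices, together with the Dirichlet eigenvectors of the pieces with eigenvalues below $\lambda_{k+1}$. By interlacing, there are at most $k$ such eigenvectors. Theorems~\ref{thm:general} and~\ref{thm:M} require no separators.
\end{remark}

\section{Prolongations with prescribed sparsity}\label{sec:trade}

We now prescribe the number $s$ of nonzeros per row, which may be much smaller than $n/k$. We also keep track of the stability of the basis. A matrix $P$ with columns $P_a$ is \emph{$(K,\gamma)$-admissible} if for each $v\in V$ there is a $c$ with
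\begin{equation}\label{eq:adm}
\|v-Pc\|^2\le K\|v\|_A^2,\qquad\sum_ac_a^2\|P_a\|^2\le\gamma\|v\|^2 .
\end{equation}
In particular, $K(V_c,D)\le K$.

Let $1\le k<n$ and $\lambda_{k+1}>0$. Put
\[
\kappa=2n/k>2,\qquad t=\frac{7\log\kappa}{\lambda_{k+1}},\qquad G=e^{-tL},
\]
so that $\|G(I-\Pi)\|\le\kappa^{-7}$. We first select $O(k)$ weighted coarse points.

\begin{lemma}\label{lem:centers}
There is a vector $\xi\ge0$ whose support $\cC$ has at most $Ck$ points, with the following properties. If $S=\diag(\xi)$ and $\rho=G\xi$, then $\|S^{1/2}\|\le\kappa$, and all $u\in U$ satisfy
\begin{equation}\label{eq:centers}
\|u\|\le\|S^{1/2}u\|,\qquad\ip\rho{u^2}\le2\|u\|^2,\qquad\sum_{x,a}d_xG_{xa}\xi_a(u_x-u_a)^2\le4t\|u\|_A^2 .
\end{equation}
\end{lemma}

\begin{proof}
Divide the indices into $k$ groups of size at most $\kappa$, and let $i(a)$ be the group of $a$. To the index $a$ attach the direct sum of the four quadratic forms
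\[
d_au_a^2,\qquad d_a\big(G(u^2)\big)_a,\qquad d_a\sum_xG_{ax}(u_x-u_a)^2,\qquad y_{i(a)}^2 ,
\]
which act on $U$, $U$, $U$ and $\RR^k$. Summed over $a$, the first form is $\|u\|^2$ and the second is at most $\|u\|^2$. The third is at most $2\ip{(I-G)u}u\le2t\|u\|_A^2$, by \eqref{eq:dir}. Theorem~\ref{thm:BSS} with $j=4k$ gives \eqref{eq:centers}. The fourth form gives $\xi_a\le2\kappa\le\kappa^2$.
\end{proof}

A point $x$ at which $\rho_x$ is not small can interpolate directly from $\cC$. The next lemma treats the other points by ordering them suitably.

\begin{lemma}\label{lem:frac}
There is a substochastic $H_1\in\RR^{n\times n}$, whose columns outside $\cC$ vanish, such that
\[
\|u-H_1u\|^2+\Var_{H_1}(u)\le610\,t\|u\|_A^2\qquad\text{for all }u\in U .
\]
\end{lemma}

\begin{proof}
Let $\cN=\{x:\rho_x<1/25\}$, and let $f$ be supported in $\cN$. Since $(Gf)^2\le G(f^2)$, we have $\|S^{1/2}Gf\|^2\le\ip\rho{f^2}\le\|f\|^2/25$. By Lemma~\ref{lem:centers},
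\[
\|Gf\|\le\|S^{1/2}\Pi Gf\|+\kappa^{-7}\|f\|\le\big(\tfrac15+\kappa^{-6}+\kappa^{-7}\big)\|f\|\le\tfrac14\|f\| .
\]
Put $H=G^2$ and take for $f$ the indicator of a nonempty set $\cN'\subset\cN$. It follows that some $x\in\cN'$ satisfies $\sum_{y\in\cN'}H_{xy}\le1/5$. Starting from $\cN$, remove such points one at a time, and order $\cN$ by the time of removal. Place the points outside $\cN$ before those of $\cN$. Place first an extra point $\partial$, with $H_{x\partial}=1-(H\one)_x$ and $u_\partial=0$. In the resulting order $\prec$,
\begin{equation}\label{eq:order}
\sum_{y\succeq x}H_{xy}\le\frac15,\qquad\sum_{y\prec x}H_{xy}\ge\frac45\qquad\text{for }x\in\cN .
\end{equation}

Define probability distributions $p_x$ on $\cC\cup\{\partial\}$ recursively. Let $p_\partial$ be the point mass at $\partial$, and put
\[
p_x(a)=\frac{G_{xa}\xi_a}{\rho_x}\quad(x\notin\cN,\ a\in\cC),\qquad
p_x=\frac{\sum_{y\prec x}H_{xy}\,p_y}{\sum_{y\prec x}H_{xy}}\quad(x\in\cN).
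\]
Set $(H_1)_{xa}=p_x(a)$ for $a\in\cC$. With $e_x=\sum_{a\in\cC\cup\{\partial\}}p_x(a)(u_x-u_a)^2$, the quantity to be estimated is $\Sigma_0+\Sigma_1$, where
\[
\Sigma_0=\sum_{x\notin\cN}d_xe_x,\qquad\Sigma_1=\sum_{x\in\cN}d_xe_x .
\]
By \eqref{eq:centers}, $\Sigma_0\le100t\|u\|_A^2$. We have $e_\partial=0$, and for $x\in\cN$ the second inequality in \eqref{eq:order} gives
\[
e_x\le\frac52\sum_{y\prec x}H_{xy}\big((u_x-u_y)^2+e_y\big).
\]
Multiply by $d_x$ and sum over $\cN$. Each unordered pair occurs at most once, so by \eqref{eq:dir} the squared differences contribute at most $\ip{(I-H)u}u\le2t\|u\|_A^2$. For the other terms use $d_xH_{xy}=d_yH_{yx}$ and the first inequality in \eqref{eq:order}. We obtain
\[
\Sigma_1\le\tfrac52\big(2t\|u\|_A^2+\Sigma_0+\tfrac15\Sigma_1\big).
\]
Hence $\Sigma_1\le510t\|u\|_A^2$.
\end{proof}

\begin{theorem}\label{thm:trade}
Let $A$ be an $M$-matrix and $D$ a positive diagonal matrix. Let $1\le k<n$ and $\lambda_{k+1}>0$. For every integer $s\ge1$ there is a nonnegative $s$-sparse prolongation with at most $Ck$ columns that is $(K,Cs)$-admissible with
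\[
K=\frac C{\lambda_{k+1}}\Big(1+\frac{\log(2n/k)}{\log(2s)}\Big).
\]
If $s=1$ and $A\one\ge0$, its columns are the indicators of disjoint aggregates.
\end{theorem}

\begin{proof}
\emph{The case $s\le3$.} Apply Lemma~\ref{lem:sample} to $H_1$ with $Y=U$, $\beta=1$ and sparsity $1$. Put $P=[\tilde H_1,\ I_\cB]$. Its columns are the indicators of at most $|\cC|+2k$ disjoint sets. By Lemma~\ref{lem:frac}, the squared distance from $u\in U$ to $V_c$ is at most $Ct\|u\|_A^2$. So \eqref{eq:split} gives $K(V_c,D)\le Ct+1/\lambda_{k+1}\lesssim t$. The columns are orthogonal, and hence the best approximation satisfies \eqref{eq:adm} with $\gamma=1$.

\emph{The case $s\ge4$.} Put
\[
s_0=\lfloor s/2\rfloor,\qquad\eta=\max\{s_0^{-1/8},\kappa^{-1}\}<1,\qquad\theta=\log(1/\eta).
\]
Given $v$, let $v'$ be its component for the eigenvalues of $G$ that are at least $\eta$. Then $v'\in U$, and
\begin{equation}\label{eq:cut}
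\|v-v'\|^2\le\frac t\theta\|v-v'\|_A^2,\qquad t\|v'\|_A^2\le\theta\|v\|^2 .
\end{equation}
Let $u=G^{-1}v'$ and $e=u-H_1u$, so that $v'=GH_1u+Ge$. By \eqref{eq:var},
\[
\Var_{GH_1}(u)\le\Var_{H_1}(u)+\Var_G(u-e)\le\Var_{H_1}(u)+4t\|u\|_A^2+2\|e\|^2 .
\]
Since $\|u\|_A\le\eta^{-1}\|v'\|_A$, Lemma~\ref{lem:frac} gives
\begin{equation}\label{eq:first}
\|e\|^2+\Var_{H_1}(u)+\Var_{GH_1}(u)\lesssim\eta^{-2}t\|v'\|_A^2 .
\end{equation}

We approximate $Ge$ with a second substochastic matrix,
\[
H_2=\Psi GS,\qquad\Psi=\diag(\one+\rho)^{-1}.
\]
Its columns outside $\cC$ also vanish. For $y\in U$, the Cauchy--Schwarz inequality and \eqref{eq:centers} give
\[
\|y\|^4\le\ip{\Psi y}y\ip{\Psi^{-1}y}y\le3\|y\|^2\ip{\Psi y}y .
\]
Let $\Pi'$ be the spectral projection for the eigenvalues of $G$ that are at least $\eta^2$. Its range lies in $U$, because $\eta^2>\kappa^{-7}$. So there is a $y$ in this range with $\Pi'\Psi y=\Pi'e$ and $\|y\|\le3\|e\|$. By the first inequality in \eqref{eq:centers}, there is a $z\in U$ with $\Pi Sz=G^{-1}y$. It satisfies $\|S^{1/2}z\|^2=\ip{G^{-1}y}z\le\|G^{-1}y\|\,\|S^{1/2}z\|$, and hence
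\[
\|S^{1/2}z\|\le3\eta^{-2}\|e\| .
\]
Now
\[
GH_2z-Ge=G(I-\Pi')(\Psi y-e)+G\Psi G(I-\Pi)Sz .
\]
The two terms have norms at most $4\eta^2\|e\|$ and $3\kappa^{-6}\eta^{-2}\|e\|\le3\eta^2\|e\|$. Together with \eqref{eq:first}, this gives
\begin{equation}\label{eq:bias}
\|v'-GH_1u-GH_2z\|^2\lesssim\eta^2t\|v'\|_A^2 .
\end{equation}
Moreover,
\begin{equation}\label{eq:second}
\Var_{GH_2}(z)\le\ip\one{GH_2(z^2)}\le\|S^{1/2}z\|^2\lesssim\eta^{-6}t\|v'\|_A^2 .
\end{equation}

Apply Lemma~\ref{lem:sample} to $GH_1$ and to $GH_2$, with $Y=U$, $\beta=1$ and sparsity $s_0$. Let $\cB$ be the union of the exceptional sets. Let $P^{(1)}$ and $P^{(2)}$ be the sampled matrices, with all rows in $\cB$ set to zero. The matrix
\[
P=[\,P^{(1)},\ P^{(2)},\ I_\cB\,]
\]
does not depend on $v$. It is nonnegative and $s$-sparse, and it has at most $2|\cC|+4k$ nonzero columns. Take $c=(u,z,v')$. Since $1/s_0\le\eta^8$, the estimates \eqref{eq:first}--\eqref{eq:second} give $\|v'-Pc\|^2\lesssim\eta^2t\|v'\|_A^2$. We have $\eta^2\le1/\theta$. So by \eqref{eq:cut} and \eqref{eq:split}, the first inequality in \eqref{eq:adm} holds with
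\[
K\lesssim\frac t\theta=\frac{7\log\kappa}{\lambda_{k+1}\min\{\frac18\log s_0,\log\kappa\}}
\lesssim\frac1{\lambda_{k+1}}\Big(1+\frac{\log\kappa}{\log(2s)}\Big).
\]

It remains to check stability. The entries of $P$ lie in $[0,1]$, so the second estimate in Lemma~\ref{lem:sample} gives
\[
\sum_ac_a^2\|P_a\|^2\le4\ip\one{GH_1(u^2)}+4\ip\one{GH_2(z^2)}+\|v\|^2 .
\]
Here $\ip\one{GH_1(u^2)}\le\|u-e\|^2+\Var_{H_1}(u)$ and $\|u\|\le\eta^{-1}\|v\|$. By \eqref{eq:cut}, \eqref{eq:first} and \eqref{eq:second}, the right-hand side is at most $C(1+\theta)\eta^{-6}\|v\|^2\le Cs\|v\|^2$.
\end{proof}

We next show that the logarithmic factor is necessary. The lower bounds allow entries of either sign and $k^2$ columns, and they restrict only the total number of nonzeros.

\begin{theorem}\label{thm:lower}
Let $A$ be the graph Laplacian of the cube $\{-1,1\}^N$, let $D$ be its diagonal, and put $n=2^N$. Let $s\ge1$ be an integer. Suppose that $P$ has at most $sn$ nonzeros and at most $k^2$ columns.
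\begin{enumerate}
\item If $N\ge100s$ and $k=\lfloor e^{N/(100s)}\rfloor$, then
\[
\lambda_{k+1}K(V_c,D)\gtrsim\frac{\log(2n/k)}{s\log(2s)} .
\]
\item If $N\ge50$, $k=\lfloor e^{N/50}\rfloor$, and $P$ is $(K,\gamma)$-admissible with $\gamma\ge1$, then
\[
\lambda_{k+1}K\gtrsim1+\frac{\log(2n/k)}{\log(2s\gamma)} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Scale $A$ and $D$ by a common factor so that $\|\cdot\|$ is the $L^2$ norm for the uniform probability measure. The $\binom Nj$ products of $j$ distinct coordinates are orthonormal eigenvectors of $L$ with eigenvalue $2j/N$. We have $\sum_{j\le\alpha N}\binom Nj\le(e/\alpha)^{\alpha N}$ for $0<\alpha\le1$. So $\lambda_{k+1}\ge2\alpha$ when $k=\lfloor(e/\alpha)^{\alpha N}\rfloor$. This gives $\lambda_{k+1}\gtrsim1/(s\log(2s))$ in the first case and $\lambda_{k+1}\gtrsim1$ in the second. In both cases $\log(2n/k)\le N$.

For the first statement it suffices to show that $K(V_c,D)>N/16$. Suppose not. Then each coordinate function is approximated from $V_c$ with mean square error at most $1/8$. So there are vectors $c_a\in\RR^N$ with
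\[
\EE_x\Big|x-\sum_aP_{xa}c_a\Big|^2\le N/8 .
\]
The squared error is at most $N/2$ for at least three quarters of the points $x$. At least half of the rows have at most $2s$ nonzeros. Hence at least a quarter of the points satisfy $|\pi_Wx|^2\ge N/2$ for some space $W$ spanned by at most $2s$ of the $c_a$, where $\pi_W$ is the Euclidean projection onto $W$. There are at most $k^{4s}\le e^{N/25}$ such nonzero spaces. If $g$ is a standard Gaussian vector in $W$, then
\[
\EE_xe^{|\pi_Wx|^2/4}=\EE_g\EE_xe^{(g,x)/\sqrt2}\le\EE_ge^{|g|^2/4}\le2^s .
\]
Markov's inequality and a union bound give $1/4\le e^{N/25}2^se^{-N/8}\le e^{-3N/40}$. This is false for $N\ge100$.

For the second statement put $j=\lceil\log(4s\gamma)\rceil$. Since $k^2<n$, we have $K\ge1/\lambda_n=1/2$. It remains to show that $K\gtrsim N/j$, and for this we may assume that $p=N/(25j)\ge2$.

Normalize the columns so that $\|P_a\|=1$, and let $\alpha_a$ be the measure of the support of $P_a$. Then $\sum_a\alpha_a\le s$. Let $\Pi_j$ be the projection onto the eigenspace for $2j/N$. Bonami's inequality \cite[Theorem 9.21]{OD} states that $\|f\|_{L^p}\le(p-1)^{j/2}\|f\|$ for $p\ge2$ and polynomials $f$ of degree at most $j$. By H\"older's inequality,
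\[
\|\Pi_jP_a\|^2=\ip{P_a}{\Pi_jP_a}\le\alpha_a^{1/2-1/p}p^{j/2}\|\Pi_jP_a\| .
\]
Consequently,
\[
\sum_a\|\Pi_jP_a\|^2\le p^j\sum_a\alpha_a^{1-2/p}\le p^jk^{4/p}s\le(e^2p)^js .
\]
Suppose that $K\le N/(8j)$. For each product $\chi$ of $j$ distinct coordinates, \eqref{eq:adm} gives a $c$ with $\ip\chi{Pc}\ge1/2$ and $|c|^2\le\gamma$. Thus $\sum_a\ip\chi{P_a}^2\ge1/(4\gamma)$. Summing over $\chi$, we find
\[
(N/j)^j\le\binom Nj\le4s\gamma(e^2p)^j\le(e^3/25)^j(N/j)^j .
\]
This is false because $e^3<25$. Hence $K>N/(8j)$.
\end{proof}

With $\gamma=Cs$, the second statement matches Theorem~\ref{thm:trade} for every $s$. We do not know whether an unstable basis can improve the dependence on $s$.

\section{Jump coefficient problems}\label{sec:jump}

Consider $-\nabla\cdot(a\nabla u)=f$ in a bounded Lipschitz polyhedral domain in $\RR^d$. We impose homogeneous Dirichlet conditions on a possibly empty union of boundary faces, and natural conditions elsewhere. Let $A$ be the stiffness matrix for continuous piecewise linear elements on a conforming, shape regular simplicial mesh. The scalar coefficient $a$ takes an arbitrary value $a_T>0$ on each element $T$. Let $D$ be the diagonal of $A$, and let $R$ be the Gauss--Seidel smoother. A \emph{mesh constant} is a positive constant that depends only on $d$ and the shape regularity.

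\begin{theorem}\label{thm:jump}
In this setting, let $1\le k<n$ and $\nu_{k+1}>0$.
\begin{enumerate}
\item For every integer $s\ge1$ there is an $s$-sparse prolongation with at most $Ck$ columns for which
\[
\|E\|_A^2\le1-c_0\,\nu_{k+1}\Big(1+\frac{\log(2n/k)}{\log(2s)}\Big)^{-1},
\]
where $c_0$ is a mesh constant.
\item Let $\nu_{k+1}\ge\nu_*>0$, $k<m<n$ and $0<\eps<1$. There is an $s$-sparse prolongation with at most $m$ columns for which
\[
\|E\|_A^2\le1-(1-\eps)\nu_{k+1},
\]
where $s$ depends only on $\nu_*$, $\eps$, $q=n/(m-k)$, $d$ and the shape regularity.
\end{enumerate}
\end{theorem}

\begin{proof}
Following the idea of $M$-matrix relatives in \cite[\S\S4--5]{XZZ}, define
\[
\|v\|_{A_M}^2=\sum_Ta_Th_T^{d-2}\sum_{\{x,y\}\subset T}(v_x-v_y)^2 .
\]
Here $h_T$ is the diameter of $T$, the inner sum runs over its edges, and $v$ vanishes at Dirichlet nodes. Then $A_M$ is an $M$-matrix. Scaling each element to a reference simplex shows that $A_M$ and $A$ are spectrally equivalent with mesh constants.

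The matrix $A$ is $\Delta$-sparse for a mesh constant $\Delta$, and $\bar R^{-1}=R^{-1}D^{-1}R^{-T}$ is $\Delta^2$-sparse. Furthermore,
\[
\tfrac14D\preceq\bar R^{-1}\preceq\Delta^2D .
\]
Indeed, after scaling to $D=I$ we have $(R^{-T}v,v)=\frac12(|v|^2+\|v\|_A^2)$, and each row and column of $R^{-1}$ has at most $\Delta$ nonzeros, all of modulus at most $1$. So, up to mesh constants, $\nu_{k+1}$ and $K(V_c)$ agree with the quantities $\lambda_{k+1}$ and $K(V_c,D)$ for $A_M$. The first statement follows from Theorems~\ref{thm:trade} and~\ref{thm:id}.

For the second statement, if $m=k+1$, then $q=n$ and we take the first $k$ eigenvectors of $\bar RA$. Otherwise let $k'=k+\lfloor(m-k)/2\rfloor$. Both $n/(k'-k)$ and $n/(m-k')$ are at most $3q$. Theorem~\ref{thm:M}, applied to $A_M$ with $\eps=1/2$, gives a prolongation $P_0$ with at most $k'$ columns. Its sparsity is bounded in terms of $q$, and $K(V_0)\le c_1/\nu_*$ for a mesh constant $c_1$. So Assumption~\ref{ass} holds with $k'$ in place of $k$. Theorem~\ref{thm:general} and the inequality $\nu_{k'+1}\ge\nu_{k+1}$ give the result.
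\end{proof}

\end{document}
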